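\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Learning Coefficients of the 2PL Model by Direct Integration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formulas of Suzuki, Ikejiri, and Kurumadani for the learning coefficients and multiplicities of the joint-parameter two-parameter logistic (2PL) model. Both quantities can be read from the volume of the set on which the Kullback--Leibler divergence is small. Because the log odds are affine in each parameter separately, this volume can be estimated one variable at a time. The only nontrivial integrals that occur are the area of a hyperbolic strip and the integral of a power of a logarithm. We obtain the local formulas at every realizing parameter and the global formulas for every realizable distribution. The proof needs no blow-up computation, no additivity formula, and no earlier result on nonzero discrimination parameters.
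\end{abstract}
\noindent\textbf{Keywords:} 2PL model; learning coefficient; multiplicity; volume of sublevel sets; singular learning theory.

\section{Introduction}
In this paper, we compute the learning coefficient $\lambda$ and the multiplicity $m$ of the 2PL model by elementary integration.

For a singular model and a sample of size $n$, the dimension penalty of BIC must be replaced by $\lambda\log n-(m-1)\log\log n$ \citep{Watanabe2009}. The pair $(\lambda,m)$ is therefore the input required by the criterion sBIC \citep{DrtonPlummer2017}. It has traditionally been found by explicit blow-ups, as in the work of \citet{AoyagiWatanabe2005} on reduced-rank regression.

For the 2PL model with fixed abilities, \citet[Theorems 2 and 3]{SIK2026} determined this pair in all cases. Their proof starts from Ikejiri's formula for nonzero discrimination parameters, which they derive by two nonlinear changes of coordinates and a lemma on quadratic forms. It treats the origin by a blow-up. It then splits the items into three classes, proves a lemma that decouples the classes, and recombines them by the additivity formula of \citet{Lin2017}. When the abilities are integrated out, the problem is a different one, for which \citet{Suzuki2026} gives an upper bound.

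Our starting point is the standard description of $(\lambda,m)$ by volumes of sublevel sets \citep{Watanabe2009,LUSB2014}. The closest use of it that we know is by \citet[Section 4.4]{Treisman2026}, who treats reduced-rank regression by fixing one matrix factor and measuring the admissible set of the other. In a related direction, \citet[Theorem 3.2]{DLWZ2017} use Newton polyhedra to study sums of squared differences between monomials and constants. The sum \eqref{eq:K} below is of that kind, but we use neither of these two results.

We now fix the model. There are $M\ge1$ items and $N\ge1$ respondents. Item $j$ has discrimination $a_j\in\mathbb R$ and difficulty $b_j\in\mathbb R$, and respondent $i$ has ability $\theta_i\in\mathbb R$. The responses $u_{ij}=\pm1$ are independent, with
\[
p(u_{ij}\mid a_j,b_j,\theta_i)=\frac{1}{1+\exp(-u_{ij}\ell_{ij})},
\qquad \ell_{ij}:=a_j(\theta_i-b_j).
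\]
As in \citet{SIK2026}, $M$ and $N$ are fixed, $n$ counts independent response matrices, and $\theta_1=0$. We write $\theta:=(\theta_2,\ldots,\theta_N)$, so that $(a,b,\theta)$ ranges over $\Theta=\mathbb R^{d}$ with $d=2M+N-1$. The abilities are all equal exactly when $\theta=0$, which is automatic if $N=1$. We regard $\mathbb R^0$ as a point of volume one.

The contribution of this paper is the proof; the formulas are those of \citet{SIK2026}. Each of their three regimes follows from a volume estimate of a few lines, and no regime is reduced to another. The one general fact used, Lemma~\ref{lem:volume}, does not involve the form of the model and is derived from the definition in Appendix A.

Section 2 compares the divergence with a sum of squares. Section 3 recalls the volume description and works out a planar example. Section 4 proves the local and global formulas, and Section 5 contains closing remarks.

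\section{Structure of the Divergence in the Joint-Parameter 2PL Model}

Assume that the true distribution belongs to the model, and let $\ell_{ij}^*$ be its log odds. Let $K(a,b,\theta)$ be the Kullback--Leibler divergence from the true distribution to the model, and put $\Theta^*:=\{K=0\}$. The notation $A\asymp B$ means that $cB\le A\le CB$ for some constants $c,C>0$, and $\|\cdot\|$ is the Euclidean norm.

The following comparison appears in \citet[Appendix A]{SIK2026} for nonzero discrimination parameters. It holds without that restriction, and we use it in every case.

\begin{lemma}\label{lem:K}
In a neighborhood of any $P=(a^*,b^*,\theta^*)\in\Theta^*$,
\begin{equation}\label{eq:K}
K\asymp\sum_{j=1}^M(a_jb_j-a_j^*b_j^*)^2+\sum_{j=1}^M\|a_j\theta-a_j^*\theta^*\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
With $\psi(x):=\log(1+e^x)$, we have
\[
K=\sum_{i,j}\bigl\{\psi(\ell_{ij})-\psi(\ell_{ij}^*)-\psi'(\ell_{ij}^*)(\ell_{ij}-\ell_{ij}^*)\bigr\}.
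\]
Since $\psi''$ is positive and continuous, Taylor's theorem gives $K\asymp\sum_{i,j}(\ell_{ij}-\ell_{ij}^*)^2$. The quantities $a_jb_j=-\ell_{1j}$ and $a_j\theta_i=\ell_{ij}-\ell_{1j}$ $(i\ge2)$ are obtained from $(\ell_{ij})$ by an invertible linear map, which changes norms by bounded factors.
\end{proof}

\section{Learning Coefficients as Volume Exponents and a Basic Example}
This section recalls how $(\lambda,m)$ is defined and how it is read from a volume. We then compute the area that accounts for every multiplicity greater than one.

\subsection{Definitions and the Volume Formula}

Fix $P\in\Theta^*$. The theorem of \citet{Hironaka1964}, in the form stated by \citet[Theorem 2.2]{Lin2017}, gives a proper analytic map $g$ from a $d$-dimensional manifold onto a neighborhood of $P$ with two properties. First, $g$ is an isomorphism over $\{K\ne0\}$. Second, $g^{-1}(P)$ is covered by finitely many open coordinate cubes, centered at points of $g^{-1}(P)$, on each of which
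\begin{equation}\label{eq:chart}
K(g(z))\asymp\prod_{i=1}^d z_i^{2k_i},\qquad
|\det g'(z)|\asymp\prod_{i=1}^d|z_i|^{h_i}
\end{equation}
for nonnegative integers $k_i,h_i$. For each cube, let $\lambda_{\rm chart}$ be the minimum of $(h_i+1)/(2k_i)$ over the indices with $k_i>0$, and let $m_{\rm chart}$ be the number of minimizing indices. Then $\lambda(P)$ is the least $\lambda_{\rm chart}$, and $m(P)$ is the largest $m_{\rm chart}$ among the cubes attaining it. The global quantities are
\[
\lambda:=\min_{P\in\Theta^*}\lambda(P),\qquad
m:=\max\{m(P):P\in\Theta^*,\ \lambda(P)=\lambda\}.
\]
These are the definitions used by \citet{SIK2026}. Their assumptions on the prior connect $(\lambda,m)$ with the marginal likelihood and do not enter the computation.

The next standard fact allows us to find $\lambda(P)$ and $m(P)$ without constructing $g$.

\begin{lemma}[Volume formula]\label{lem:volume}
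Let $f\ge0$ be a continuous function with $f^2\asymp K$ near $P\in\Theta^*$. For every sufficiently small open neighborhood $U$ of $P$,
\[
V(t):=\operatorname{vol}\{w\in U:f(w)\le t\}\asymp t^{2\lambda(P)}\Bigl(\log\frac1t\Bigr)^{m(P)-1}
\qquad(t\downarrow0).
\]
\end{lemma}
A derivation is included in Appendix A for completeness.

\subsection{The Area of a Hyperbolic Strip}

The following calculation is classical; compare \citet[Example 2.2]{DLWZ2017}.

\begin{example}\label{ex:strip}
Let $Q$ be the open square with center $(x^*,y^*)$ and sufficiently small half-width $\delta$. As $t\downarrow0$,
\[
\operatorname{area}\{(x,y)\in Q:|xy-x^*y^*|\le t\}\asymp
\begin{cases}
t,&(x^*,y^*)\ne(0,0),\\
t\log(1/t),&(x^*,y^*)=(0,0).
\end{cases}
\]
\end{example}

\begin{proof}
In the first case, we may assume by symmetry that $|x^*|>\delta$. For fixed $x$, the inequality confines $y$ to the interval with center $x^*y^*/x$ and length $2t/|x|\asymp t$. This gives the upper bound. For $x$ in a fixed small neighborhood of $x^*$ and $t$ small, the whole interval lies in $(y^*-\delta,y^*+\delta)$, which gives the lower bound. In the second case, for $t<\delta^2$, the area is
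\[
4\int_0^\delta\min\Bigl\{\delta,\frac tx\Bigr\}\,dx=4t\Bigl(1+\log\frac{\delta^2}{t}\Bigr).\qedhere
\]
\end{proof}

\section{Derivation of the Learning Coefficient and Multiplicity}
We first estimate $V(t)$ at an arbitrary point of $\Theta^*$ and then optimize over the point.

\subsection{Local Formulas}

For $P=(a^*,b^*,\theta^*)\in\Theta^*$, put
\[
L:=\#\{j:a_j^*\ne0\},\qquad
S:=\#\{j:a_j^*=b_j^*=0\text{ and }\theta^*=0\}.
\]

\begin{theorem}[{\citealp[Theorem 2]{SIK2026}}]\label{thm:local}
For every $P\in\Theta^*$, the following hold.
\begin{itemize}
\item[(i)] If $N=1$, or if $L\ge1$ and $\theta^*=0$, then
$\lambda(P)=(M+N-1)/2$ and $m(P)=S+1$.
\item[(ii)] If $L\ge1$ and $\theta^*\ne0$, then
$\lambda(P)=(L+M+N-2)/2$ and $m(P)=1$.
\item[(iii)] If $L=0$ and $N\ge2$, then
$\lambda(P)=M/2$ and $m(P)=1$.
\end{itemize}
\end{theorem}

The three cases partition $\Theta^*$. We have placed $L=0$, $N=1$ in (i), where $(M+N-1)/2=M/2$.

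\begin{proof}
Let $U$ be an open cube with center $P$ and small half-width $\delta$. In each case we read a function $f$ with $f^2\asymp K$ from \eqref{eq:K} and find the order of $V(t)$. Lemma~\ref{lem:volume} then gives the assertion.

\medskip
(i) The second sum in \eqref{eq:K} equals $\|a\|^2\|\theta\|^2$. This is $\asymp\|\theta\|^2$, because $a^*\ne0$ or $N=1$. Hence we may take
\[
f=\max\Bigl\{\|\theta\|,\ \max_j|a_jb_j-a_j^*b_j^*|\Bigr\}.
\]
For small $t$, the set $\{f\le t\}\cap U$ is the Cartesian product of a ball of radius $t$ in $\mathbb R^{N-1}$ and $M$ hyperbolic strips. Exactly $S$ of the strips fall under the second case of Example~\ref{ex:strip}, so
\[
V(t)\asymp t^{N-1}\,t^{M}\bigl(\log(1/t)\bigr)^{S}.
\]

\medskip
(ii) Choose orthonormal coordinates $\theta=(s,y)\in\mathbb R\times\mathbb R^{N-2}$ in which $\theta^*=(s^*,0)$ with $s^*>0$, and take the cube $U$ in these coordinates. The second sum in \eqref{eq:K} becomes
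\[
\sum_{j=1}^M(a_js-a_j^*s^*)^2+\|a\|^2\|y\|^2 .
\]
On $U$ we have $s\asymp1$ and $\|a\|\asymp1$, and also $|a_j|\asymp1$ whenever $a_j^*\ne0$. If $a_j^*=0$, the term $(a_jb_j)^2$ of the first sum is at most a constant times the term $(a_js)^2$ of the second, so it can be dropped. Hence we may take
\[
f=\max\Bigl\{\|y\|,\ \ \max_j\Bigl|a_j-\frac{a_j^*s^*}{s}\Bigr|,\ \
\max_{j:\,a_j^*\ne0}\Bigl|b_j-\frac{a_j^*b_j^*}{a_j}\Bigr|\Bigr\}.
\]
The condition $f\le t$ confines $y$ to a ball of radius $t$. Given $s$, it confines each $a_j$ to an interval of length $2t$. Given $a$, it confines $L$ of the $b_j$ to intervals of length $2t$ and leaves the others free. For $s$ in a fixed small neighborhood of $s^*$ and $t$ small, none of these intervals, nor the ball, is cut off by the boundary of $U$. Integrating over $b$, $a$, $y$, $s$ in this order therefore gives
\[
V(t)\asymp t^{L}\,t^{M}\,t^{N-2}.
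\]

\medskip
(iii) Since $a^*=0$, the right-hand side of \eqref{eq:K} is $\sum_ja_j^2(b_j^2+\|\theta\|^2)$. Hence we may take
\[
f=\max_j|a_j|\,(|b_j|+\|\theta\|).
\]
Given $(b,\theta)$, the admissible values of $a$ form a box with sides $2\min\{\delta,\,t/(|b_j|+\|\theta\|)\}$. For small $t$, every side is at least a constant times $t$, so $V(t)\ge ct^M$ with $c>0$. For the upper bound, choose $B$ with $U\subset[-B,B]^d$ and use $\|\theta\|\ge|\theta_2|$:
\begin{align*}
V(t)&\le(2B)^{N-2}\int_{-B}^{B}\Bigl(\int_{-B}^{B}\frac{2t\,dx}{|x|+|\theta_2|}\Bigr)^{M}d\theta_2\\
&=(2B)^{N-2}(4t)^M\int_{-B}^{B}\Bigl\{\log\Bigl(1+\frac{B}{|\theta_2|}\Bigr)\Bigr\}^{M}d\theta_2 .
\end{align*}
Every power of the logarithm is integrable near $0$. Thus $V(t)\asymp t^M$.
\end{proof}

\begin{remark}
The rank formula of \citet[Theorem 1]{SIK2026} also follows from \eqref{eq:K}. The Fisher information matrix $I(P)$ is the Hessian of $K$ at $P$, so its kernel is defined by
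\[
b_j^*\dot a_j+a_j^*\dot b_j=0,\qquad \dot a_j\theta^*+a_j^*\dot\theta=0\qquad(j=1,\ldots,M).
\]
In (i), these equations force $\dot\theta=0$ and impose one condition on each of $M-S$ items. In (ii), where $S=0$, they determine $\dot y$, $\dot a$, and $L$ of the $\dot b_j$ from $\dot s$. In (iii), they say that $\dot a_j=0$ for the $M-S$ items not counted by $S$. In each case, $\operatorname{rank}I(P)=2\lambda(P)-S$.
\end{remark}

\subsection{Global Formulas}

Put $D_j:=(\ell_{ij}^*-\ell_{1j}^*)_{i=2}^N\in\mathbb R^{N-1}$ and
\[
D:=[D_1,\ldots,D_M],\qquad L_D:=\#\{j:D_j\ne0\},\qquad R:=\#\{j:\ell_{1j}^*\ne0\},
\]
with $D=0$ when $N=1$. Only the true response probabilities enter these definitions.

\begin{theorem}[{\citealp[Theorem 3]{SIK2026}}]\label{thm:global}
For every realizable true distribution, the following hold.
\begin{itemize}
\item[(1)] If $N=1$, or if $D=0$ and $R\ge1$, then
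$\lambda=(M+N-1)/2$ and $m=M-R+1$.
\item[(2)] If $D\ne0$, then
$\lambda=(L_D+M+N-2)/2$ and $m=1$.
\item[(3)] If $N\ge2$, $D=0$, and $R=0$, then
$\lambda=M/2$ and $m=1$.
\end{itemize}
\end{theorem}

\begin{proof}
As in the original proof, we optimize Theorem~\ref{thm:local} over
\[
\Theta^*=\{(a,b,\theta): a_jb_j=-\ell_{1j}^*\text{ and }a_j\theta=D_j\text{ for all }j\}.
\]

(1) Every point of $\Theta^*$ is of type (i). This is clear if $N=1$; otherwise $R\ge1$ forces $a\ne0$, and then $D=0$ forces $\theta=0$. An item counted by $S$ has $\ell_{1j}^*=0$, so $S\le M-R$. Equality holds at the point with $\theta=0$, $(a_j,b_j)=(1,-\ell_{1j}^*)$ when $\ell_{1j}^*\ne0$, and $(a_j,b_j)=(0,0)$ otherwise.

(2) At every point of $\Theta^*$ we have $\theta\ne0$, so $a_j\ne0$ exactly when $D_j\ne0$. Thus every point is of type (ii), with $L=L_D$.

(3) The origin lies in $\Theta^*$ and is of type (iii). Type (ii) is excluded by $D=0$, and a point of type (i) has the larger coefficient $(M+N-1)/2$.
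\end{proof}

\section{Conclusion}

We have recovered all local and global learning coefficients and multiplicities of the joint-parameter 2PL model from one comparison, \eqref{eq:K}, and Fubini's theorem. The calculation also explains the multiplicities. In case (i), each item with $a_j^*=b_j^*=0$ contributes a factor $\log(1/t)$. In case (iii), the corresponding integral is cut off at $|\theta_2|$ instead of $t$, and the logarithms disappear when $\theta_2$ is integrated out.

The logistic link was used only to obtain $K\asymp\sum_{i,j}(\ell_{ij}-\ell_{ij}^*)^2$. The proof therefore applies unchanged to any other analytic model with the same predictors $\ell_{ij}$ in which this comparison holds on bounded sets.

\begin{thebibliography}{99}

\bibitem[Aoyagi and Watanabe(2005)]{AoyagiWatanabe2005}
M.~Aoyagi and S.~Watanabe.
Stochastic complexities of reduced rank regression in Bayesian estimation.
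\emph{Neural Networks}, 18:924--933, 2005.

\bibitem[Drton et~al.(2017)]{DLWZ2017}
M.~Drton, S.~Lin, L.~Weihs, and P.~Zwiernik.
Marginal likelihood and model selection for Gaussian latent tree and forest models.
\emph{Bernoulli}, 23:1202--1232, 2017. Numbering as in arXiv:1412.8285.

\bibitem[Drton and Plummer(2017)]{DrtonPlummer2017}
M.~Drton and M.~Plummer.
A Bayesian information criterion for singular models.
\emph{Journal of the Royal Statistical Society, Series B}, 79:323--380, 2017.

\bibitem[Hironaka(1964)]{Hironaka1964}
H.~Hironaka.
Resolution of singularities of an algebraic variety over a field of characteristic zero, I, II.
\emph{Annals of Mathematics}, 79:109--326, 1964.

\bibitem[Lin(2017)]{Lin2017}
S.~Lin.
Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals.
\emph{Journal of Algebraic Statistics}, 8:22--55, 2017. Numbering as in arXiv:1003.5338.

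\bibitem[Lin et~al.(2014)]{LUSB2014}
S.~Lin, C.~Uhler, B.~Sturmfels, and P.~B\"uhlmann.
Hypersurfaces and their singularities in partial correlation testing.
\emph{Foundations of Computational Mathematics}, 14:1079--1116, 2014.

\bibitem[Suzuki(2026)]{Suzuki2026}
J.~Suzuki.
Selecting the number of ability dimensions in item response theory using singular BIC.
arXiv:2610.26144, 2026.

\bibitem[Suzuki et~al.(2026)]{SIK2026}
J.~Suzuki, T.~Ikejiri, and Y.~Kurumadani.
Watanabe's learning coefficients in item response theory.
arXiv:2610.23102, 2026.

\bibitem[Treisman(2026)]{Treisman2026}
Z.~Treisman.
Arcs, varieties of complexes, and the learning coefficient of reduced-rank regression.
arXiv:2612.21638, 2026.

\bibitem[Watanabe(2009)]{Watanabe2009}
S.~Watanabe.
\emph{Algebraic Geometry and Statistical Learning Theory}.
Cambridge University Press, 2009.

\end{thebibliography}

\section*{Appendix A: Proof of Lemma \ref{lem:volume}}

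\begin{proof}
Since $g$ is proper, $g^{-1}(U)$ lies in the union of the cubes when $U$ is small. Being open, it also contains a smaller concentric cube inside each of them. The zero sets of $K$ and $K\circ g$ have measure zero. Changing variables, using \eqref{eq:chart}, and rescaling the cubes, we obtain constants $c,C>0$ such that
\[
c\max_{\rm charts}J(ct)\le V(t)\le C\sum_{\rm charts}J(Ct),
\qquad
J(t):=\Pr\Bigl(\prod_i z_i^{k_i}\le t\Bigr),
\]
where the $z_i$ are independent with densities $(h_i+1)z_i^{h_i}$ on $[0,1]$. Fix a chart and write $r=2\lambda_{\rm chart}$, $\mu=m_{\rm chart}$, and $T=\log(1/t)$. It suffices to show that $J(t)\asymp e^{-rT}T^{\mu-1}$ as $T\to\infty$.

For $k_i>0$, the variable $-k_i\log z_i$ is exponential with rate $(h_i+1)/k_i\ge r$. Let $X$ be the sum of the $\mu$ variables of rate $r$, and let $Y\ge0$ be the sum of the rest. Then $J(t)=\Pr(X+Y\ge T)$ and $\mathbb E\,e^{rY}<\infty$. The gamma variable $X$ has tail
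\[
G(T):=\Pr(X\ge T)=e^{-rT}\sum_{l=0}^{\mu-1}\frac{(rT)^l}{l!}\qquad(T\ge0).
\]
For all $T,v\ge0$ we have $\Pr(X\ge T-v)\le e^{rv}G(T)$. For $v\le T$ this holds term by term, and for $v>T$ the right-hand side is at least $1$. Conditioning on $Y$ gives
\[
G(T)\le J(t)\le \mathbb E[e^{rY}]\,G(T).
\]
Since $G(T)\asymp e^{-rT}T^{\mu-1}$, the lemma follows.
\end{proof}

\end{document}
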